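# Order-Optimal Nonanticipativity Constraints of Bounded Degree for Branching Scenario Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The choice of nonanticipativity constraints in scenario decomposition is studied when each scenario may share constraints with only a bounded number of partners. A tree with $T$ stages is assigned the number $\ell=\log 2T+\eta$, where $\eta$ measures the fluctuation of the log-probabilities of its scenarios. For every tree, weighted pairwise constraints with three partners per scenario are constructed. For unconstrained, smooth, strongly convex scenario costs of fixed condition number, the multiplier method then gains a digit of accuracy in $O(\ell^2)$ iterations of Diagonal Quadratic Approximation (DQA), or in $O(\ell)$ rounds with acceleration.

Matching lower bounds are proved for every tree whose transition probabilities are bounded away from one. The first concerns the contraction factors of DQA and the multiplier method under any linear constraints of bounded degree. The second concerns all span-based local methods in high dimension. On such trees, two partners force a slowdown exponential in $T$.

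**Keywords:** Stochastic Programming, Decomposition, Augmented Lagrangians, Lower Bounds.

## 1. Introduction

Scenario decomposition gives every scenario its own copy of the decisions and ties the copies together by linear equations. Many systems of equations describe the same ties. The choice among them determines both which processors must communicate and how many iterations they need. We determine the best speed that this choice can give when each scenario communicates with only a few others.

Let scenarios $1,\dots,L$, $L\ge2$, have probabilities $p_i>0$. A *scenario tree* is a sequence of successively finer partitions $\mathcal S_1,\dots,\mathcal S_{T+1}$ of the scenarios, where $\mathcal S_1$ has one member and $\mathcal S_{T+1}$ consists of singletons. Members of $\mathcal S_t$ are the *nodes* of stage $t$. We number the scenarios so that every node is an interval.

Scenario $i$ has decisions $x_i=(x_i(1),\dots,x_i(T))$ with $x_i(t)\in R^n$, a convex cost $f_i$, and a nonempty closed convex set $X_i$. As in [15], the problem is

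$$\min\Big[f(x)=\sum_{i=1}^Lp_if_i(x_i)\Big],\tag{1.1a}$$

$$x_i(t)=x_j(t)\quad\text{for } i,j\in S\in\mathcal S_t,\ t=1,\dots,T,\tag{1.1b}$$

$$x_i\in X_i,\quad i=1,\dots,L.\tag{1.1c}$$

Ruszczyński [16] bounded the stepsize and the rate of DQA in terms of $N$, where $N+1$ is the largest number of blocks in one constraint. Following [11], his Example 4 replaces (1.1b) by a chain of equations between consecutive scenarios of each node. This gives $N=1$ and two partners per scenario, and suggests fast convergence. The dependence on $N$ was later improved for a related method in [18]. The estimate in [16], however, also contains a growth constant that depends on the equations selected.

We show that the best selection is governed by a single parameter $\ell$ of the tree, defined in (2.5). Call a tree *$\theta$-branching* if each child of each node has conditional probability at most $\theta<1$. For such trees, and for smooth strongly convex unconstrained costs of fixed condition number, our results give the following orders of slowdown. Theorems 2–4 give the two columns their exact meaning.

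| Partners per scenario | Probabilities | DQA | Best local method |
|---|---|---|---|
| 2 | any | at least $\theta^{-2T}$ | at least $\theta^{-T}$ |
| any fixed number $\ge3$ | any | $\ell^2$ | $\ell$ |
| any fixed number $\ge3$ | equal | $\log^2 2T$ | $\log 2T$ |
| any fixed number $\ge3$ | i.i.d. stages, fixed nonuniform law | $T$ | $\sqrt T$ |

On the equiprobable binary tree, one extra partner thus replaces a slowdown of order at least $L^2$ by one of order $(\log\log L)^2$. No bounded number of partners does better.

Section 2 fixes the terminology. The constraints are constructed in section 3, and their convergence rates are derived in section 4. Section 5 contains the lower bounds. Section 6 treats particular trees, nonredundant constraints and linear programs.

The closest earlier results concern a single consensus constraint. Expanders were proposed as communication graphs in [7]. Using one at every node may require order $T$ partners, and it does not account for unequal probabilities. Edge weights were optimized in [4], and Olesker-Taylor and Zanetti [13] obtained relaxation times of the order of the squared diameter from weighted spanning trees. With bounded degree on a branching tree, the squared diameter is at least of order $T^2$. The lower bounds of [3, 17] show how distance in a network limits optimization. Here one graph has to serve a whole nested family of consensus constraints, and we optimize over all graphs and weights.

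Our tools include path comparison [8], concentration from a spectral gap [1], and the split quadratic function of [3, 17]. The new contributions are the simultaneous construction and the identification of $\ell$, tree by tree. We do not optimize constants or the dependence on the condition number.

Logarithms are binary, and $C,C_1,C_2$ denote absolute constants, of which $C$ may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\|x\|^2=\sum_ip_i|x_i|^2$. The subspace (1.1b) is denoted by $\mathcal M$, and distance to it is measured in $\|\cdot\|$.

## 2. Preliminaries

A *formulation* is any matrix $A=[A_1\ \cdots\ A_L]$ with kernel $\mathcal M$. Two scenarios are *partners* if both have nonzero coefficients in some row. This defines the *partner graph* $G$, which is connected because all first-stage decisions must agree. We let $\Delta\ge2$ bound its degrees. At most $N+1$ scenarios occur in a row, with $1\le N\le\Delta$. A formulation is *pairwise* if it consists of positive multiples of some of the equations (1.1b).

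Put

$$\Lambda(x,\pi)=f(x)-\langle\pi,Ax\rangle+\tfrac12\rho|Ax|^2,\qquad D(x)=\sum_{i=1}^L|A_ix_i|^2,$$

and let $\hat\Lambda(\pi)$ be the minimum of $\Lambda(\cdot,\pi)$ over $X=X_1\times\dots\times X_L$. The multiplier method finds a minimizer $x$ and replaces $\pi$ by $\pi-\rho Ax$.

DQA performs the minimization iteratively. Given $\tilde x\in X$, it finds a minimizer $x\in X$ of the separable function

$$\tilde\Lambda(y)=\Lambda(y,\pi)+\tfrac12\rho\big(D(y-\tilde x)-|A(y-\tilde x)|^2\big)\tag{2.1}$$

and moves to

$$\tilde x^+=\tilde x+\tau(x-\tilde x).\tag{2.2}$$

This is the method of [16] with exact subproblem solutions.

Scaling $A$ up speeds the multiplier method and slows DQA, so the two must be judged together. We call $A$ *$\chi$-regular* if for all $x$

$$\operatorname{dist}(x,\mathcal M)\le|Ax|,\tag{2.3a}$$

$$D(x)\le\chi\big(\|x\|^2+|Ax|^2\big).\tag{2.3b}$$

For a node $S$, let $P_S$ denote conditional probability. For $i\in S$, write $\bar p_i=p_i/p(S)$ and $I_i=-\log\bar p_i$. Let $\eta\ge0$ be the smallest number such that every node has a centre $c_S\in R$ with

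$$P_S\{|I-c_S|>k\eta\}\le2^{-k},\qquad k=1,2,\dots\tag{2.4}$$

The parameter of the tree is

$$\ell=\log 2T+\eta.\tag{2.5}$$

Equal probabilities give $\eta=0$. Taking $c_S=0$ shows that $\eta\le\log2L$ in all cases.

We use two known facts.

**Proposition 1** (expanders; see [9]). *There are absolute constants $d_0$ and $c_0>0$ such that, for each $K\ge1$, some graph on $K$ vertices with degrees at most $d_0$ satisfies*

$$\sum_{\{y,z\}\text{ an edge}}(\xi_y-\xi_z)^2\ge c_0\sum_y\xi_y^2\quad\text{whenever }\sum_y\xi_y=0.$$

**Proposition 2** ([12, §2.2]). *Let a smooth strongly convex function have condition number at most $Q$ in some Euclidean norm. Then $k$ steps of the fast gradient method in that norm multiply the optimality gap by at most $2(1-Q^{-1/2})^k$.*

## 3. The linking constraints

The equations of a node may involve only scenarios of that node. We therefore need short paths that stay inside any given interval. The following graph is a variant of the level-linked trees of [5].

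**Lemma 1.** *There is a graph on the positive integers, with degrees at most 8, in which any $x<y$ are joined inside $[x,y]$ by a path of length at most $2\log(y-x+1)+6$.*

**Proof.** Give the odd multiples of $2^j$ height $j$. Join consecutive integers. Also join each integer of height $j$ to the nearest integer of height $j+1$ on either side, when it exists. These lie at distance $2^j$ or $3\cdot2^j$, so the degrees are at most $2+2+4$.

Move each of $x,y$ at most one step inwards to get odd integers $x_0\le y_0$. Let $x_{j+1}$ be the nearest integer of height $j+1$ to the right of $x_j$, and define $y_{j+1}$ symmetrically. Take the last $j$ with $x_j\le y_j$. Then $2^j-1\le y-x$, and $y_j-x_j$ is a multiple of $2^{j+1}$ smaller than $6\cdot2^j$.

Two successive integers $z$ and $z+2^{j+1}$ of height $j$ have a common neighbour between them. It is $z+1$ if $j=0$, and $z+2^{j-1}$ otherwise. Hence at most four further edges join $x_j$ to $y_j$. ∎

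We now build the graph. As in cube-connected cycles [14], a cluster assigns its different outside connections to different members.

**Construction of the graph**

*Step 1.* Put $\omega=11+d_0$ and $b=\omega T$. Cut the scenarios into consecutive *cells* of $\omega$ scenarios, and the cells into consecutive *clusters* of $T$ cells, ignoring incomplete remainders. Link the cells by the graph of Lemma 1.

*Step 2.* Divide each node $S$ of stage $t\le T$ into *groups*. These are the clusters contained in $S$, with the leftover scenarios at either end attached to the nearest one. The *port* of a group is the $t$-th cell of its cluster, and its *representative* is the first scenario of the port. If $S$ contains no cluster, it forms one group with an arbitrary representative. Every group is an interval of fewer than $3b$ scenarios.

*Step 3.* Rank the groups of $S$ by conditional probability, $Q_1\ge Q_2\ge\cdots$. For $r\ge2$, link the port of group $r$ to that of group $\lfloor r/2\rfloor$. This forms a binary heap in which group $r$ has *level* $\lfloor\log r\rfloor$. Among the complete levels, let $j_0$ be one nearest to $c_S$. Its $K=2^{j_0}$ representatives form the *core* of $S$. Link their ports by the graph of Proposition 1.

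*Step 4.* Join scenario $i$ to $i+1$ for all $i<L$. Realize each link between two cells by an edge between one scenario of each, using no scenario twice.

**Lemma 2.** *Step 4 is possible, and the resulting graph has degrees at most 3. Any $i<i'$ are joined inside $[i,i']$ by a path of length at most $C\log(i'-i+1)$. Representatives of groups linked in Step 3 are joined inside their node by a path of length at most $2\omega$.*

**Proof.** A cell is a port of at most one node, because nodes of the same stage are disjoint. It therefore has at most $8+3+d_0=\omega$ links, and Step 4 adds a matching to the chain. Crossing a cell and one link takes at most $\omega$ edges, which gives the last assertion.

For the remaining assertion, follow the chain to the first and last cells contained in $[i,i']$ and apply Lemma 1 between them. If there is no such cell, then $i'-i<2\omega$ and the chain suffices. ∎

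Fix a node $S$. We carry its probability to the core along walks $\gamma$ inside $S$, with masses $m_\gamma$ and lengths $|\gamma|$. A scenario $i$ in a group of level $j$ first goes to the representative of its group.

- If $j\ge j_0$, it ascends the heap to its ancestor of level $j_0$, carrying mass $\bar p_i$.
- If $j<j_0$, it descends to each of its $2^{j_0-j}$ descendants of level $j_0$, and $\bar p_i$ is divided equally among these walks.

By Lemma 2, the walks can be chosen with

$$|\gamma|\le C_1(\ell+|j-j_0|),\qquad C_1\ge1.\tag{3.1}$$

**Lemma 3.** *There is $s$ with $1\le s\le C\ell$ such that every core vertex $y$ satisfies*

$$\sum_{\gamma\text{ ending at }y}m_\gamma e^{|\gamma|/s}\le C/K.\tag{3.2}$$

**Proof.** Let $M_j$ be the conditional probability of level $j$, and write $c=c_S$. We first bound the tails of this distribution.

A scenario in group $r$ has $\bar p_i\le Q_r\le1/r$, so its level is at most $I_i$. By (2.4), the levels above $c+k\eta$ have total probability at most $2^{-k}$.

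The levels below $c-k\eta-k-\log6b$ contain at most $2^{c-k\eta-k}$ scenarios. Those with $I_i\ge c-k\eta$ contribute probability at most $2^{-k}$. By (2.4), so do the others.

At most the last level is incomplete, so every occupied level satisfies $|j-j_0|\le|j-c|+2$. Consequently, for some $C_2\ge1$,

$$\sum_{|j-j_0|>C_2k\ell}M_j\le3\cdot2^{-k},\qquad k=1,2,\dots$$

Since $e^{1/2}<2$, it follows that

$$\sum_jM_j\exp\frac{|j-j_0|}{2C_2\ell}\le C.\tag{3.3}$$

Every group of level $j$ has probability at most $Q_{2^j}$. If $j\ge j_0$, at most $2^{j-j_0}$ such groups send mass to $y$. If $j<j_0$, one group sends it the fraction $2^{j-j_0}$ of its mass. In both cases $y$ receives at most $2^jQ_{2^j}/K$ from level $j$.

The ranking gives $2^jQ_{2^j}\le2M_{j-1}$ for $j\ge1$, and $Q_1=M_0$. With $s=2C_1C_2\ell$, inequality (3.2) now follows from (3.1) and (3.3). ∎

The weights along a walk will grow towards the core. Their effect is described by a discrete Hardy inequality.

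**Lemma 4.** *Let $s\ge1$, $u_k=se^{k/s}$ and $\mathcal E=\sum_{k=1}^mu_k(z_k-z_{k-1})^2$, where $z_0,\dots,z_m$ are real. Then*

$$z_0^2\le2\mathcal E+2z_m^2,\tag{3.4}$$

$$\sum_{k=1}^mu_k(z_{k-1}^2+z_k^2)\le36s^2\mathcal E+8s^2e^{m/s}z_m^2.\tag{3.5}$$

**Proof.** Since $\sum_k1/u_k\le1$, the Cauchy–Schwarz inequality gives $(z_0-z_m)^2\le\mathcal E$, and (3.4) follows.

Both $\sqrt{u_k}\,|z_{k-1}-z_m|$ and $\sqrt{u_k}\,|z_k-z_m|$ are at most

$$\sum_{l=k}^m e^{-(l-k)/(2s)}\sqrt{u_l}\,|z_l-z_{l-1}|.$$

The kernel has sum at most $1+2s\le3s$. Young's convolution inequality gives

$$\sum_ku_k\big((z_{k-1}-z_m)^2+(z_k-z_m)^2\big)\le18s^2\mathcal E.$$

Together with $\sum_ku_k\le2s^2e^{m/s}$, this proves (3.5). ∎

**Theorem 1.** *Every scenario tree has a pairwise $C\ell^2$-regular formulation in which each scenario has at most three partners.*

**Proof.** Fix a node $S$. Give the $k$-th edge of each walk $\gamma$ the weight $m_\gamma se^{k/s}$. For each expander link of the core, give weight $1/K$ to every edge of the connecting path from Lemma 2. Let $w_{ij}$ be the sum of all weights received by the edge $\{i,j\}$. For $\xi\in R^S$ put

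$$E(\xi)=\sum_{\{i,j\}}w_{ij}(\xi_i-\xi_j)^2,\qquad F(\xi)=\sum_{\{i,j\}}w_{ij}(\xi_i^2+\xi_j^2).$$

Both forms are sums of contributions of individual walks and paths, however much these overlap.

Suppose first that $\xi$ sums to zero over the core. Proposition 1, followed by Cauchy–Schwarz along the expander paths, yields

$$\frac1K\sum_{y\in\text{core}}\xi_y^2\le CE(\xi).\tag{3.6}$$

Multiply (3.4) by $m_\gamma$ and sum over the walks. By (3.2) and (3.6),

$$\sum_{i\in S}\bar p_i\xi_i^2\le CE(\xi).\tag{3.7}$$

In the same way, (3.5) shows that the walks contribute at most $Cs^2E(\xi)$ to $F(\xi)$.

On an expander path starting at $y$, every $\xi_i^2$ is at most $2\xi_y^2$ plus $4\omega$ times the sum of squared increments along the path. Each $y$ starts at most $d_0$ such paths, so by (3.6) they contribute at most $CE(\xi)$. Hence $F(\xi)\le Cs^2E(\xi)$.

We also have $F(\mathbf 1)\le Cs^2$. For the walks this follows from (3.5) and (3.2), and the expander paths have total weight at most $C$.

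Now let $\xi$ be arbitrary, with average $a$ over the core. Applying (3.7) to $\xi-a\mathbf1$ gives

$$\operatorname{Var}_{P_S}\xi\le CE(\xi),\qquad a^2\le2\sum_i\bar p_i\xi_i^2+CE(\xi).$$

Therefore

$$F(\xi)\le2F(\xi-a\mathbf1)+2a^2F(\mathbf1)\le C\ell^2\Big(\sum_i\bar p_i\xi_i^2+E(\xi)\Big).\tag{3.8}$$

Multiply all weights by an absolute constant so that $\operatorname{Var}_{P_S}\xi\le E(\xi)$. This changes only the constant in (3.8).

For each node $S$ of stage $t$ and each of its edges of positive weight, impose

$$\sqrt{p(S)w_{ij}}\,\big(x_i(t)-x_j(t)\big)=0.$$

The quantities $|Ax|^2$, $D(x)$, $\|x\|^2$ and $\operatorname{dist}(x,\mathcal M)^2$ are then the sums, over nodes and coordinates, of $p(S)$ times $E(\xi)$, $F(\xi)$, $\sum\bar p_i\xi_i^2$ and $\operatorname{Var}_{P_S}\xi$, respectively. This proves (2.3) and also $\ker A=\mathcal M$. ∎

A node $S$ receives at most $3|S|/2$ vector equations, compared with $|S|-1$ in the chain. The quadratic terms of the subproblems remain diagonal.

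## 4. Convergence

In this section $A$ is pairwise and $\chi$-regular, so that $|Ax|^2\le2D(x)$. Every $f_i$ is strongly convex with modulus $\sigma>0$.

**Lemma 5.** *Let $M=\chi\max(1,\rho/\sigma)$. A DQA iteration with $\tau=\frac12$ multiplies $\Lambda(\tilde x,\pi)-\hat\Lambda(\pi)$ by at most $1-1/(2+2M)$.*

**Proof.** We omit $\pi$ and put $d=x-\tilde x$. By convexity of $f$ and (2.1),

$$\Lambda(\tilde x^+)\le\tfrac12\Lambda(\tilde x)+\tfrac12\Lambda(x)-\tfrac\rho8|Ad|^2=\tfrac12\Lambda(\tilde x)+\tfrac12\tilde\Lambda(x)-\tfrac\rho8\big(2D(d)-|Ad|^2\big).$$

The last bracket is nonnegative.

Let $\hat x$ minimize $\Lambda$ on $X$, and put $u=\hat x-\tilde x$ and $W=\sigma\|u\|^2+\rho|Au|^2$. By (2.3b), $\rho D(u)\le MW$. For $\alpha\in[0,1]$, strong convexity gives

$$\tilde\Lambda(x)\le\tilde\Lambda(\tilde x+\alpha u)\le(1-\alpha)\Lambda(\tilde x)+\alpha\hat\Lambda-\tfrac12\alpha(1-\alpha)W+\tfrac12\alpha^2MW.$$

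The last two terms cancel for $\alpha=1/(1+M)$. Substitution into the first inequality proves the lemma. ∎

Warm starts turn this estimate into a bound on the total work, as in other analyses of inexact multiplier methods such as [2]. For differentiable costs with $\beta$-Lipschitz gradients, let $x^*$ solve (1.1) and put

$$g_i^*=\nabla f_i(x_i^*),\qquad R=\|x^*\|+\|g^*\|/\beta,\qquad\kappa=\beta/\sigma.\tag{4.1}$$

**Theorem 2.** *Let $X_i=R^{nT}$, and let each $f_i$ be $\sigma$-strongly convex with $\beta$-Lipschitz gradient. Use the formulation of Theorem 1 with $\rho=\beta$, $x^0=0$ and $\pi^0=0$. Obtain $x^{k+1}$ from $x^k$ by reducing the optimality gap of $\Lambda(\cdot,\pi^k)$ by a factor of at least 144, and set $\pi^{k+1}=\pi^k-\rho Ax^{k+1}$. Then*

$$\|x^k-x^*\|\le7\sqrt\kappa\,R\,(3/4)^k.\tag{4.2}$$

*Each reduction is achieved by $O(\kappa\ell^2)$ DQA iterations, or by $O(\sqrt\kappa\,\ell)$ fast gradient steps in a diagonal norm. Either kind of step needs one exchange between partners.*

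**Proof.** Suppose that $\pi\in\operatorname{range}A$ and $A_i^T\pi=p_ig_i$ for all $i$. Write $\pi=Au$ with $\|u\|=\operatorname{dist}(u,\mathcal M)$. By (2.3a), $|\pi|^2\le\|g\|\|u\|\le\|g\||\pi|$, so

$$|\pi|\le\|g\|.\tag{4.3}$$

Let $\pi^*$ be the optimal multiplier in the range of $A$. For $\pi$ in that range, let $\hat x$ minimize $\Lambda(\cdot,\pi)$ and put $\hat\pi=\pi-\rho A\hat x$. Then $A_i^T\hat\pi=p_i\nabla f_i(\hat x_i)$. Cocoercivity of the gradients and (4.3) give $\langle\hat\pi-\pi^*,A\hat x\rangle\ge|\hat\pi-\pi^*|^2/\beta$. Since $\rho=\beta$,

$$|\hat\pi-\pi^*|\le\tfrac12|\pi-\pi^*|.\tag{4.4}$$

Define $v(x,\pi)=\big(2\rho(\Lambda(x,\pi)-\hat\Lambda(\pi))\big)^{1/2}$. Strong convexity gives

$$v(x,\pi)^2\ge\rho\sigma\|x-\hat x\|^2+\rho^2|A(x-\hat x)|^2.\tag{4.5}$$

It follows that $\hat\Lambda(\pi+e)\ge\hat\Lambda(\pi)-\langle e,A\hat x\rangle-|e|^2/(2\rho)$ for every $e$. Using (4.5) once more, we obtain

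$$v(x,\pi+e)\le v(x,\pi)+|e|.\tag{4.6}$$

Put $a_k=|\pi^k-\pi^*|$ and $v_k=v(x^k,\pi^k)$. By assumption, $v(x^{k+1},\pi^k)\le v_k/12$. Thus (4.4)–(4.6) imply

$$a_{k+1}\le\tfrac12a_k+\tfrac1{12}v_k,\qquad v_{k+1}\le\tfrac1{12}v_k+a_k+a_{k+1}\le\tfrac32a_k+\tfrac16v_k.$$

Hence $a_k+v_k/6$ contracts by the factor $3/4$.

Initially $a_0\le\|g^*\|$. Since $\sum_ip_i\langle g_i^*,x_i^*\rangle=0$, smoothness gives $v(0,\pi^*)\le\beta\|x^*\|$. Therefore $a_0+v_0/6\le7\beta R/6$. Finally,

$$\sqrt{\beta\sigma}\,\|x^k-x^*\|\le v(x^k,\pi^*)\le a_k+v_k,$$

which yields (4.2).

The count for DQA follows from Lemma 5. In the diagonal norm $(\|u\|^2+D(u))^{1/2}$, the function $\Lambda(\cdot,\pi)$ has smoothness constant at most $2\beta$ and convexity modulus at least $\sigma/(1+\chi)$. Proposition 2 gives the second count. ∎

## 5. Limits on the speed of convergence

Let $G$ be any connected graph on the scenarios, with distance $d_G$. Define its *separation* by

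$$h=\max\frac{d_G(U,V)}j,\tag{5.1}$$

where the maximum is over nodes $S$, integers $j\ge1$, and sets $U,V\subset S$ with $P_S(U)>2^{-j}$ and $P_S(V)>2^{-j}$. Paths defining $d_G$ may leave $S$. We first show that bounded degree forces large separation.

**Lemma 6.** *If the tree is $\theta$-branching and $G$ has degrees at most $\Delta$, then*

$$h\ge c_\theta\,\ell/\log\Delta,\tag{5.2}$$

*where $c_\theta>0$ depends only on $\theta$.*

**Proof.** Put $H=\lfloor h\rfloor+1$ and $u=H\log\Delta\ge1$. We use two facts.

(i) Of two subsets of a node at distance at least $jH$, one has conditional probability at most $2^{-j}$.

(ii) At most $2^{ju}$ scenarios lie at distance less than $jH$ from a given scenario.

*The term $\eta$.* Fix a node $S$, a median $c$ of $I$ under $P_S$, and $j\ge3$.

The set $U=\{I\le c\}$ has probability at least $\frac12$ and at most $2^c$ elements. By (i), the scenarios at distance at least $jH$ from $U$ have probability at most $2^{-j}$. By (ii), there are at most $2^{c+ju}$ other scenarios. Therefore

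$$P_S\{I>c+j(u+1)\}\le2\cdot2^{-j}.$$

The set $U'=\{I<c-j(u+1)\}$ has at most $2^{c-j(u+1)}$ elements, so at most $2^{c-j}$ scenarios lie at distance less than $jH$ from it. Removing them from $\{I\ge c\}$ leaves probability at least $\frac12-2^{-j}>2^{-j}$. By (i), $P_S(U')\le2^{-j}$.

Taking $j=k+2\le3k$ verifies (2.4) with $3(u+1)$ in place of $\eta$. Thus $\eta\le3(u+1)$.

*The term $\log T$.* Let $a=\frac12\min(\frac13,1-\theta)$, and let $j$ be the least integer with $2^{-j}<a$. The children of any node can be split into two families of conditional probability at least $2a$ each. For the first family, take a child of probability at least $\frac13$ if there is one. Otherwise collect children until their total reaches $\frac13$.

Call $i$ *exposed at stage $t$* if some scenario at distance less than $jH$ from $i$ shares its node at stage $t$ but not at stage $t+1$. Two scenarios part at exactly one stage. By (ii), each $i$ is therefore exposed at no more than $2^{ju}$ stages. Averaging over stages, and then over the nodes of a stage, gives a node in which the exposed scenarios have conditional probability at most $2^{ju}/T$.

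Suppose that $2^{ju}\le aT$. In this node, the unexposed scenarios of the first family have probability at least $a$, and they lie at distance at least $jH$ from the second family. This contradicts (i). Hence $\log T\le j(u+1)$.

Together the two parts give $\ell\le1+(j+3)(u+1)$. The two families at the root show that $h\ge1/j$, so $H\le(1+j)h$. This proves (5.2). ∎

The next lemma adapts the argument of Alon and Milman [1] to (2.3). Rows may have arbitrary coefficients and may mix stages and coordinates.

**Lemma 7.** *The partner graph of a $\chi$-regular formulation satisfies $h^2\le48N\chi$.*

**Proof.** Fix a node $S$ of stage $t\le T$ and one coordinate of that stage. Let $a_{ri}$ be the coefficient in row $r$ of this coordinate of $x_i(t)$, divided by $\sqrt{p(S)}$. Since $\mathcal M=\ker A$, we have $\sum_{i\in S}a_{ri}=0$. Put

$$E(\xi)=\sum_r\Big(\sum_{i\in S}a_{ri}\xi_i\Big)^2,\qquad d_i=\sum_ra_{ri}^2.$$

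Restricted to these variables, (2.3) reads

$$\operatorname{Var}_{P_S}\xi\le E(\xi),\qquad\sum_id_i\xi_i^2\le\chi\Big(\sum_i\bar p_i\xi_i^2+E(\xi)\Big).$$

In particular, $\sum_id_i\le\chi$.

Let $B\subset S$ have $P_S(B)\ge\frac12$. If $\xi$ vanishes on $B$, its squared mean is at most half its second moment. Hence

$$\sum_i\bar p_i\xi_i^2\le2E(\xi),\qquad\sum_id_i\xi_i^2\le3\chi E(\xi).\tag{5.3}$$

At the root, the indicator of a least probable scenario $i$ has $E(\xi)=d_i>0$, so (5.3) gives $\chi\ge\frac13$. The integer $m=\lceil\sqrt{3N\chi}\,\rceil$ therefore satisfies $m^2\le12N\chi$.

For $i\in S$ and integers $k\ge0$, define

$$\phi_i=d_G(i,B),\qquad D_k=\sum_{\phi_i\ge k}d_i,\qquad\xi_i=\min\{1,(\phi_i-k)_+/m\}.$$

The scenarios in one row are mutual partners. On them $\xi$ varies by at most $1/m$, and it vanishes unless all of them have $\phi_i\ge k$. Subtract from $\xi$ the midpoint of its range in each row and apply Cauchy–Schwarz. This gives

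$$E(\xi)\le\frac{N+1}{4m^2}D_k\le\frac N{2m^2}D_k.$$

The second inequality of (5.3) now yields $D_{k+m}\le D_k/2$. The first then gives, for $j\ge1$,

$$P_S\{\phi\ge jm\}\le\frac N{m^2}D_{(j-1)m}\le\frac{N\chi}{m^2}2^{1-j}\le2^{-j}.\tag{5.4}$$

Let $U,V\subset S$ be at distance at least $2jm$. Either $\{i\in S:d_G(i,U)\le jm\}$ or its complement in $S$ has probability at least $\frac12$. Taking that set as $B$ in (5.4) shows that $P_S(V)\le2^{-j}$ or $P_S(U)\le2^{-j}$. Therefore $h\le2m$. ∎

Consider the test problem $f_i(x_i)=\frac12|x_i|^2$, $X_i=R^{nT}$. Both DQA and the exact multiplier method act linearly on their errors. Let $q_{\rm in}$ and $q_{\rm out}$ be their spectral radii, the latter on the range of $A$.

**Theorem 3.** *For every formulation and all $\rho,\tau>0$, the test problem satisfies*

$$(1-q_{\rm in})(1-q_{\rm out})\le48\tau N/h^2.\tag{5.5}$$

*If the tree is $\theta$-branching and each scenario has at most $\Delta$ partners, the right side is at most $48c_\theta^{-2}\,\tau N(\log\Delta)^2/\ell^2$.*

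**Proof.** Put

$$\lambda=\min_{x\notin\mathcal M}\frac{|Ax|^2}{\operatorname{dist}(x,\mathcal M)^2},\qquad\nu=\min_{x\ne0}\frac{\|x\|^2+\rho|Ax|^2}{\|x\|^2+\rho D(x)}.$$

Let $\mathbf P$ and $\mathbf D$ be the matrices of the forms $\|x\|^2$ and $D(x)$. The two error maps are

$$I-\tau(\mathbf P+\rho\mathbf D)^{-1}(\mathbf P+\rho A^TA)\quad\text{and}\quad(I+\rho A\mathbf P^{-1}A^T)^{-1}.$$

Thus $1-q_{\rm in}\le\tau\nu$ and $1-q_{\rm out}=\rho\lambda/(1+\rho\lambda)\le\min(1,\rho\lambda)$.

By the definitions of $\lambda$ and $\nu$, the matrix $A/\sqrt\lambda$ is $\chi$-regular with $\chi=1/(\nu\min(1,\rho\lambda))$. The left side of (5.5) is therefore at most $\tau/\chi$. Apply Lemmas 7 and 6. ∎

The stepsizes of [16] have $\tau N<1$. More generally, $q_{\rm in}<1$ forces $\tau<2$, because the quotient defining $\nu$ equals 1 on vectors supported on one scenario. Hence $\tau N<2\Delta$ for every convergent stepsize.

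For the formulation of Theorem 1 with $\rho=1$ and $\tau=\frac12$, Lemma 5 and (4.4) show that the product in (5.5) is at least $1/(C\ell^2)$. The order $\ell^{-2}$ is thus exact for fixed $\theta$ and fixed $\Delta\ge3$.

Theorem 3 does not cover momentum or early multiplier updates. To include them we use a span model of the kind in [3, 17]. In a *local method* on $G$, each scenario stores vectors of $R^{nT}$, initially only 0. In one round it receives all vectors stored by its neighbours and then performs any finite number of the following operations:

- forming linear combinations of stored vectors and multiplying them by diagonal matrices;
- evaluating $\nabla f_i$ at a stored vector;
- minimizing $f_i(y)-\langle g,y\rangle+\frac12\langle y,Wy\rangle$, with $g$ stored and $W\ge0$ diagonal.

Its output is a stored vector. Both methods of Theorem 2 are local. So is DQA on any pairwise formulation, started at zero, with any schedule of multiplier updates.

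**Theorem 4.** *Let $G$ be connected and $k\ge L$. There are a stage dimension $n\le k+1$ and unconstrained quadratic costs with $\sigma=1$, $\beta=3$ and $R>0$ such that the output of every local method after $k$ rounds satisfies*

$$\|x-x^*\|\ge\tfrac13R\,2^{-9k/h}.\tag{5.6}$$

*If the tree is $\theta$-branching and $G$ has degrees at most $\Delta$, then $9k/h\le9k\log\Delta/(c_\theta\ell)$.*

**Proof.** Let $S,j,U,V$ attain (5.1), and let $t$ be the stage of $S$. Put $r=d_G(U,V)$, $a=2^{-j}$ and $n=\lceil k/r\rceil+1$. Since $1\le r<L\le k$, we have $n\le3k/r$.

For $z\in R^n$, with the convention $z_0=1$, define

$$\psi_U(z)=\tfrac12\sum_{\substack{0\le l<n\\ l\text{ even}}}(z_{l+1}-z_l)^2,\qquad\psi_V(z)=\tfrac12\sum_{\substack{0\le l<n\\ l\text{ odd}}}(z_{l+1}-z_l)^2.$$

Start with $f_i(x_i)=\frac12|x_i|^2$ for all $i$. Add $a\psi_U(x_i(t))/P_S(U)$ for $i\in U$, and $a\psi_V(x_i(t))/P_S(V)$ for $i\in V$. All Hessians lie between $I$ and $3I$.

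The solution vanishes except at stage $t$ in the node $S$. There it equals the minimizer $z^*$ of

$$\tfrac12|z|^2+\tfrac a2\sum_{l=0}^{n-1}(z_{l+1}-z_l)^2.$$

Comparison with $z=0$ gives $|z^*|\le1$. Hence $|g_i^*|\le4$ on $S$, $g_i^*=0$ elsewhere, and $R\le3\sqrt{p(S)}$.

Taking absolute values of the coordinates does not increase the function, so $z^*\ge0$. The optimality equations then give $(1+2a)z_l^*\ge az_{l-1}^*$. Consequently

$$z_n^*\ge(a/3)^n\ge2^{-3jn}\ge2^{-9k/h}.$$

It remains to show that coordinate $n$ of stage $t$ is zero in every stored vector after $k$ rounds. Apart from coordinate 1 in $U$, a scenario can create a new nonzero coordinate only if its cost pairs it with a coordinate that is already nonzero in its memory.

Until a coordinate beyond $l$ has appeared, coordinate $l$ can therefore be created only in $U$ if $l$ is odd, and only in $V$ if $l$ is even. The first coordinate beyond $l$ to appear is $l+1$, and it requires coordinate $l$ to reach the opposite set. This takes at least $r$ rounds. So coordinate $n$ cannot appear before round $1+(n-1)r>k$.

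It follows that $\|x-x^*\|\ge\sqrt{p(S)}\,z_n^*$, which proves (5.6). The last assertion is Lemma 6. ∎

For fixed $\theta$, $\Delta\ge3$ and $\kappa\ge3$, Theorems 2 and 4 show that accuracy $\varepsilon R$ takes $\Theta(\ell\log(1/\varepsilon))$ rounds as $\varepsilon\to0$. This is the value for the best graph and the best local method, in the worst case over costs and dimensions.

## 6. Applications

**Example 1:** *Two partners*

If $\Delta=2$, the graph is a path or a cycle. Suppose that $p_{\max}=\max_ip_i\le\frac18$, and cut the graph into four consecutive arcs of probability at least $\frac18$ each. Every arc has at least $1/(8p_{\max})$ scenarios. Using the first and third arcs in (5.1), with $j=4$, gives

$$h\ge\frac1{32p_{\max}}.$$

On a $\theta$-branching tree, $p_{\max}\le\theta^T$, so Theorems 3 and 4 give the first row of the table. In particular, the chain of [16, (6.8)] has an exponential slowdown under every ordering and weighting of its equations.

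**Example 2:** *Independent stages*

Let each stage draw independently from a fixed distribution with finitely many, and at least two, outcomes. The tree is $\theta$-branching, where $\theta$ is the largest outcome probability.

If the distribution is uniform, then $\ell=\log2T$. Otherwise, $I$ at each node is a sum of at most $T$ independent copies of a bounded nonconstant variable. Hoeffding's inequality gives $\eta=O(\sqrt T)$. At the root, (2.4) places half of the probability in an interval of length $2\eta$, so the central limit theorem gives $\eta=\Omega(\sqrt T)$.

Thus a binomial tree with probabilities $(0.5,0.5)$ has optimal DQA slowdown $\Theta(\log^2T)$, whereas one with $(0.6,0.4)$ has optimal slowdown $\Theta(T)$.

**Example 3:** *Nonredundant pairwise constraints*

Let the probabilities be equal and $L\ge8$. Suppose that the first-stage equations of a pairwise formulation form a spanning tree with degrees at most $\Delta$. The proof of Lemma 7 at the root uses only these rows, so it applies with distances measured in this spanning tree.

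Delete a centroid and divide the components into two families of at least $L/4$ scenarios each. Remove the scenarios at distance less than $r=\lfloor\log_\Delta(L/8)\rfloor$ from the centroid. What remains is two sets of probability at least $\frac18$ at distance at least $2r$. Hence $\chi=\Omega(\log^2L)$ for fixed $\Delta$.

Theorem 1 gives $\chi=O(\log^22T)$ for the same scenarios. Keeping some redundant equations can therefore improve the speed by an unbounded factor.

**Example 4:** *Linear and nonsmooth programs*

Let the $X_i$ be compact and contain 0, and let the costs be merely convex. Suppose that a solution $x^*$ minimizes $f(x)-\sum_ip_i\langle g_i,x_i\rangle$ on $X$, for some $g$ orthogonal to $\mathcal M$ in the weighted inner product. Such a $g$ exists for every solvable linear program. Let $\|x^*\|\le B$ and $\|g\|\le\Gamma$, where $B,\Gamma>0$.

The ADAL method [6] follows every DQA iteration by the update $\pi\leftarrow\pi-\rho\tau A\tilde x^+$. Start it at zero, with $N=1$ and $\tau=\frac13$. By [10, inequality (21)], the average $\bar x$ of the first $k$ subproblem solutions satisfies

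$$f(\bar x)-f(x^*)+\langle\lambda,A\bar x\rangle\le\frac3{2k}\Big(\rho D(x^*)+\frac{|\lambda|^2}\rho\Big)\quad\text{for all }\lambda.$$

Use the formulation of Theorem 1, take $\rho=2\Gamma/(B\sqrt\chi)$, and maximize over $|\lambda|=2\Gamma$. By (2.3),

$$f(\bar x)-f(x^*)+2\Gamma\operatorname{dist}(\bar x,\mathcal M)\le C\,\Gamma B\,\ell/k.$$

We also have $f(\bar x)-f(x^*)\ge-\Gamma\operatorname{dist}(\bar x,\mathcal M)$. The right side above therefore bounds both $|f(\bar x)-f(x^*)|$ and $\Gamma\operatorname{dist}(\bar x,\mathcal M)$. Given $B$ and $\Gamma$, the scenario tree enters this estimate only through $\ell$.
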